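# What a Dimension-independent Watermark Radius Can Protect: A Switching Lemma for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mollifier smoothing (Ren et al., 2023) certifies a neural network watermark against $l_p$ changes of the weights, with a radius that does not depend on the parameter dimension. We ask which rules for labelling triggers can have such a radius, once it is measured against the size of the weights. For constant depth, polynomial size and $p=\infty$, the answer is exactly the circuit class $\mathsf{AC}^0$. Quantitatively, take a network with $S$ neurons, depth $L$, real weights and arbitrary activations. Its predictions of relative radius $\rho$ agree with a function whose Fourier spectrum decays exponentially beyond degree $O(1/\rho)^L(\log 2S)^{L-1}$. Both exponents are optimal. The proof extends Håstad's switching lemma from disjunctions to approximate values of nonnegative sums. For ReLU networks, we further show that a random, data-free perturbation removes every high-degree rule, and that a version of this attack succeeds against the mollified classifier.

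## 1. Introduction

A backdoor watermark is a set of trigger inputs on which a network returns labels chosen by its owner. A short list of triggers can simply be memorized. Other schemes specify a large family of triggers by a rule, such as a keyed hash, a checksum or a signature (Szyller et al., 2021; Goldwasser et al., 2022).

Certified watermarks guarantee that these labels survive every small change of the weights. Bansal et al. (2022) obtained an $l_2$ certificate by Gaussian smoothing. Ren et al. (2023) used the mollifier $e^{-\|w\|_p}$ to obtain a dimension-independent radius for all $1\le p\le\infty$.

Neither certificate says which rules can be embedded with a large radius. A radius is meaningful only relative to the weights, since rescaling a ReLU network rescales it. We therefore ask: **what can a network compute if its predictions survive every perturbation whose norm is a fixed fraction of the norm of its weights?**

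Without the robustness requirement, the question runs into the open problem of proving lower bounds for threshold circuits. With it, the question has a sharp answer. Our first result shows that a network with constant relative radius obeys the optimal bounds known for AND/OR circuits *of the same depth*, whatever its weights and activations. At constant depth and polynomial size, it cannot certify parity or a pairwise independent hash on noticeably more than half of the inputs.

That result lets the attacker choose a perturbation for each input. Our second result removes this freedom for ReLU networks. Multiply the positive incoming weights of each neuron by one random factor close to 1, and the negative ones by another. For a suitable law of the factors, the mean output of *every* ReLU network is concentrated on low Fourier degrees. Mollifying the parameters thus smooths the classifier as a function of its input.

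Section 5 gives matching constructions. All proofs are in Appendix A.1.

## 2. Background and Problem Statement

### 2.1. Networks, Certified Radius and Mollifier Smoothing

Throughout, $C$ denotes an absolute constant that may change between occurrences, $\log$ is to base 2, and $a_+=\max(a,0)$. We assume $0<\rho\le1$ and $0<\varepsilon\le1/2$.

**Definition 1.** *[Network] A network on $x\in\{0,1\}^n$ is a directed acyclic graph with a separate real weight $w_e$ on each of its $d$ edges. Each input node $u$ has a real value $h_u$ depending on at most one bit of $x$. One input node is the constant 1 and feeds every neuron. There are $S$ neurons in layers $1,\dots,L$, each fed by input nodes and lower layers. Neuron $v$ computes*
$$h_v=\phi_v\Big(\sum_{e=(u,v)}w_eh_u\Big)$$
*for an arbitrary function $\phi_v$. Layer $L$ is a single neuron, with value $f(x,w)\in\{\pm1\}$.*

The input nodes may be the literals $x_i$ and $1-x_i$, or the pixels of an image in which $n$ pixels each take two values.

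A network is *nonnegative* if its input values and hidden activation functions are nonnegative. A *ReLU network* is a nonnegative network with hidden activations $z\mapsto z_+$, whose output is $+1$ exactly when the last preactivation is positive.

**Definition 2.** *[Certified input] An input $x$ is $\rho$-certified in $l_p$ if $f(x,w+\delta)=f(x,w)$ whenever $\|\delta\|_p\le\rho\|w\|_p$. The certified accuracy on a rule $F:\{0,1\}^n\to\{\pm1\}$ is the fraction of inputs that are $\rho$-certified and satisfy $f(x,w)=F(x)$.*

This is true robustness, so an upper bound on it applies to every sound method of certifying $f$.

The mollified classifier of Ren et al. (2023) is
$$g(x,w)=\mathbb E f(x,w+\xi),$$
where $\xi$ has density proportional to $e^{-\|\xi\|_p/\sigma}$. They certify its sign within radius $\sigma|g(x,w)|/2$. The variable $\|\xi\|_p/\sigma$ has the Gamma distribution of shape $d$, so the noise has norm about $d\sigma$.

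### 2.2. Fourier Concentration and Restrictions

For $G:\{0,1\}^n\to\mathbb R$, let $G^{<K}$ and $G^{\ge K}$ be the parts of its Fourier expansion of degree less than $K$ and at least $K$. Norms of functions refer to the uniform distribution.

**Definition 3.** *[Concentration] $G$ is $(K,\varepsilon)$-concentrated if $\|G^{\ge K}\|_2\le\varepsilon$.*

Averaging preserves this property. If such a $G$ takes values in $[-1,1]$, then Cauchy–Schwarz gives, for every rule $F$,
$$\mathbb E[FG]\le\|F^{<K}\|_2+\varepsilon. \tag{1}$$

A *restriction* $\alpha\in\{0,1,*\}^n$ is identified with a subcube. Under the distribution $\mathcal R_q$, each variable is independently left free with probability $q$ and is otherwise set to a uniform bit. A *term* of width $t$ is a conjunction of literals on at most $t$ distinct variables.

The class $\mathsf{AC}^0$ consists of the function families computed by AND/OR/NOT circuits of unbounded fan-in, constant depth and polynomial size.

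**Lemma 1** (Ajtai, 1983; 1993). *For every fixed $c$, the number of ones among $N$ bits can be estimated in $\mathsf{AC}^0$ within a factor $1\pm(\log N)^{-c}$.*

Our problem is to determine which rules admit high certified accuracy, in terms of $\rho$, $S$ and $L$.

## 3. Trigger Rules with a Dimension-independent Radius

A preactivation is the difference of two nonnegative sums. A relative error $\rho$ in either sum can be blamed on the weights, so a certified prediction needs each sum only approximately. Theorem 1 shows that approximate sums collapse under random restrictions. Theorem 2 applies this layer by layer, and Theorem 3 identifies the resulting class of rules.

For $P\ge0$, let $D_\rho(P)$ be the least depth of a decision tree such that $\max P\le(1+\rho)\min P$ on the subcube of every leaf.

**Theorem 1.** *[Switching lemma for sums] Let $P=\sum_Tc_TT$ be a finite sum of terms of width $t\ge1$, with arbitrary coefficients $c_T>0$. For every integer $k\ge1$,*
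$$\Pr_{\alpha\sim\mathcal R_q}\big[D_\rho(P|_\alpha)\ge k\big]\le\big(100(1+1/\rho)\,tq\big)^k .$$

The bound involves neither the number of terms nor the range of the coefficients. The tree decides in particular whether $P=0$, so the case $\rho=1$ contains Håstad's lemma up to its constant.

**Theorem 2.** *For any network and any $1\le p\le\infty$, put*
$$\lambda=(C/\rho)^L(\log 2S)^{L-1}. \tag{2}$$
*For every $\varepsilon$, some $(\lambda\log(1/\varepsilon),\varepsilon)$-concentrated function $G:\{0,1\}^n\to[-1,1]$ equals $f(x,w)$ at every input $x$ that is $\rho$-certified in $l_p$.*

**Corollary 1.** *In the setting of Theorem 2:*

1. *The certified accuracy on parity is at most $\frac12+2^{-n/\lambda}$.*
2. *Let $F$ be a random rule with unbiased, pairwise independent labels. With probability at least $1-e^{-n/16}$, every network of size $S$ and depth $L$ has certified accuracy at most $\frac12+e^{-n/32}+2^{-n/(4\lambda)}$ on $F$.*

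Part 2 covers networks that are built with knowledge of the hash key.

**Theorem 3.** *For a family of rules $F_n$, the following are equivalent:*

1. *$F_n$ is in $\mathsf{AC}^0$.*
2. *$F_n$ is computed by ReLU networks of constant depth, with $d=n^{O(1)}$, in which every input is $\frac18$-certified in $l_\infty$.*
3. *$F_n$ is computed by arbitrary networks of constant depth, with $d=n^{O(1)}$, in which every input is $(\log n)^{-O(1)}$-certified in some $l_p$.*

## 4. Data-free Removal by Mollification

Theorem 2 does not produce one perturbation that damages many triggers at once. For nonnegative networks, such a perturbation can be sampled without data, gradients or knowledge of the rule.

Put
$$m=\lceil1/\rho\rceil,\qquad s=\lceil6\ln(32S/\varepsilon)\rceil,\qquad s_0=\lceil6\ln(32/\varepsilon)\rceil .$$
Let $s_v=s$ for hidden neurons and $s_v=s_0$ for the output neuron. For each neuron draw two independent variables $\Gamma_v^+,\Gamma_v^-$ from the Gamma distribution of shape $s_v$ and scale 1, conditioned to lie in $[s_v/2,2s_v]$. Multiply the positive and the negative weights entering $v$ by
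$$\gamma_v^{+}=(s_v/\Gamma_v^{+})^{1/m}\quad\text{and}\quad\gamma_v^{-}=(s_v/\Gamma_v^{-})^{1/m}, \tag{3}$$
respectively. Call the result $w+\delta$.

**Theorem 4.** *This attack satisfies $\|\delta\|_p\le\rho\|w\|_p$ for all $p$. For every nonnegative network, $x\mapsto\mathbb E_\delta f(x,w+\delta)$ is $(K,\varepsilon)$-concentrated, where*
$$K=(C/\rho)^L\big(\log(2S/\varepsilon)\big)^{L-1}\log(1/\varepsilon).$$
*The expected accuracy of the attacked network on any rule $F$ is therefore at most $\frac12+\frac12(\|F^{<K}\|_2+\varepsilon)$.*

The theorem makes no robustness assumption on the network. The law (3) is chosen so that a perturbed neuron can be simulated exactly from the first few arrivals of a Poisson process.

This attack reads the weights, so it does not commute with the additive noise that defines $g$. The next attack adds one random number to all weights entering a neuron. It ignores the weights and therefore passes through any additive mollifier.

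**Theorem 5.** *Take a ReLU network and let $g(x,w)=\mathbb E f(x,w+\xi)$, where $\xi$ is any random vector with $\Pr[\|w+\xi\|_\infty>A]\le\varepsilon/2$. For every $0<r\le A$ there is a random $\delta$ with $\|\delta\|_\infty\le r$ such that $x\mapsto\mathbb E_\delta\, g(x,w+\delta)$ is $(K,\varepsilon)$-concentrated, where*
$$K=\Big(C\Big(L+\frac Ar\log\frac{2S}\varepsilon\Big)\Big)^{4L}.$$
*The law of $\delta$ depends only on the graph, $A$, $r$ and $\varepsilon$.*

For the $l_\infty$ mollifier, the Chernoff bound $\Pr[\|\xi\|_\infty>a\sigma]\le2^de^{-a/2}$ allows
$$A=\|w\|_\infty+2\sigma\big(d+\ln(2/\varepsilon)\big).$$
Suppose that $g$ predicts parity with a fixed positive margin throughout an $l_\infty$ ball of radius $r\le A$. At fixed depth, Theorem 5 and (1) give
$$r=O\big((\|w\|_\infty+d\sigma)\,n^{-1/(4L)}\log 2S\big).$$
This is consistent with the certificate of Ren et al. (2023). Their radius is at most $\sigma/2$, while the noise added to the weights has size about $d\sigma$.

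## 5. Evaluation of the Bounds

We compare (2) with explicit networks, one for each exponent.

**Theorem 6.** *With literals as input nodes:*

1. *Every layered, alternating AND/OR circuit is computed by a ReLU network with the same depth and one neuron per gate, in which every input is $\frac18$-certified in $l_\infty$.*
2. *For $\rho\le1/8$, parity on $n=\lfloor1/(4\rho)\rfloor^L$ bits is computed by a network of depth $L$ with fewer than $n$ neurons, in which every input is $\rho$-certified in $l_\infty$.*

For fixed $L\ge2$, parity has depth-$L$ AND/OR circuits of size $2^{O(n^{1/(L-1)})}$ (Håstad, 1986). Corollary 1 shows that certifying parity on every input requires $n\le\lambda$. For $l_\infty$ certificates at depth $L$ we obtain:

| Constraint | Quantity | Value |
|---|---|---|
| Fixed $\rho\le1/8$, ReLU or arbitrary activations | Least number of neurons | $2^{\Theta(n^{1/(L-1)})}$ |
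| Polynomial size, arbitrary activations | Largest relative radius | Between $\Omega(n^{-1/L})$ and $O(n^{-1/L}\log n)$ |

## 6. Related Work

**Certified watermarks and weight robustness.** Bansal et al. (2022) and Ren et al. (2023) bound the radius of a given model from below. Wei and Ma (2019) derive generalization bounds from robustness to perturbations at all layers. El Mhamdi and Guerraoui (2017) bound the number of failures that a network tolerates. Our results bound the radius of a given *rule* from above, over all models.

**Noise and precision.** Maass and Orponen (1998) showed that analog noise reduces recurrent networks to finite automata. Li et al. (2024) placed constant-depth, constant-precision transformers in $\mathsf{AC}^0$. Theorem 3 is in the same spirit, with exact arithmetic. It follows from Lemma 1 by backward error analysis (Wilkinson, 1963). For unrestricted networks, Vardi and Shamir (2020) describe barriers to lower bounds.

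**Switching lemmas.** The route from switching (Håstad, 1986) to Fourier concentration is due to Linial et al. (1993). Optimal bounds for $\mathsf{AC}^0$ were obtained by Impagliazzo et al. (2012), Håstad (2014) and Tal (2017). The closest result to ours is that of Kumar (2023), who extended these bounds to gates that are constant outside a Hamming ball of radius $O(\log S)$.

Those gates cannot approximate a large sum. Replacing neurons by Ajtai's circuits multiplies the depth by a constant, and so loses the exponent $L-1$. Theorem 1 avoids this loss.

**Techniques.** We use Razborov's (1995) encoding argument, organized in rounds as in Håstad (2014). The treatment of lists in Lemma 2 adapts Kumar's idea. The new step for sums is to randomize both encoder and decoder, sampling terms at a *maximizer* of the sum. Section 4 combines exponential ranks (Cohen, 1997), the powering trick of Stockmeyer (1983), and a standard Bernoulli factory (Keane and O'Brien, 1994). To our knowledge, their use for the exact simulation of weight noise is new.

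## 7. Conclusions

A dimension-independent relative radius restricts what a network can compute. At constant depth and polynomial size, the rules that admit one in $l_\infty$ are exactly those in $\mathsf{AC}^0$, and the optimal circuit bounds hold with no loss in depth. In ReLU networks, high-degree rules are removed by random perturbations that need no data, with or without mollifier smoothing.

## A. Appendix

### A.1. Proof of Theorems

Write $\beta\succeq\alpha$ if the restriction $\beta$ extends $\alpha$. Under a restriction, a term is *true* if all its literals are set to true, *false* if one is set to false, and *undecided* otherwise.

**Definition 4.** *[Task] A task is a set of restrictions, called settled, that contains all total assignments and is closed under extension. Its depth at $\alpha$ is the least depth of a decision tree on the subcube $\alpha$ whose leaves are all settled.*

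For any set $V$ of free variables, some assignment to $V$ lowers the depth by at most $|V|$. Otherwise querying $V$ first would give a shallower tree. We call such an assignment *hard*.

**Definition 5.** *[Traceable task] Let $t,\kappa,B\ge1$. A task is $(t,\kappa,B)$-traceable if it has a countable indexed family of terms of width $t$, together with:*

- *a selector, which gives for each unsettled $\alpha$ a distribution $\mathrm{sel}(\cdot\mid\alpha)$ on the terms undecided under $\alpha$;*
- *a guesser, a randomized procedure that reads restrictions one at a time and, after each, names a term or fails.*

*These must satisfy the following condition. Suppose that $\alpha_1\preceq\dots\preceq\alpha_N$ are unsettled, $\beta_j\succeq\alpha_j$, and $T_j$ is true under $\beta_j$. Then on reading $\beta_1,\dots,\beta_N$, the guesser names $T_1,\dots,T_N$ with probability at least*
$$B^{-1}\kappa^{-N}\prod_{j=1}^N\mathrm{sel}(T_j\mid\alpha_j).$$

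**Lemma 2.** *Consider terms of width $t$.*

1. *For $P$ as in Theorem 1, call $\alpha$ settled if $\max_\alpha P\le(1+\rho)\min_\alpha P$. This task is $(t,1+1/\rho,1)$-traceable.*
2. *For a finite or infinite list of terms, call $\alpha$ settled if the positions of the first $s$ true terms (all of them, if there are fewer) are the same at every point of $\alpha$. This task is $(t,2,2^s)$-traceable.*

*Proof.* (1) Let $P_0(\alpha)$ be the total coefficient of the terms true under $\alpha$, and put $\kappa=1+1/\rho$. For each unsettled $\alpha$, fix a maximizer $x^*$ of $P$ on $\alpha$. Since $P(x^*)>(1+\rho)\min_\alpha P\ge(1+\rho)P_0(\alpha)$, we have
$$P(x^*)-P_0(\alpha)>P(x^*)/\kappa .$$
The selector picks an undecided term $T$ satisfied by $x^*$ with probability $c_T/(P(x^*)-P_0(\alpha))$. On reading $\beta$, the guesser picks a term $T$ true under $\beta$ with probability $c_T/P_0(\beta)$.

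If $\beta\succeq\alpha$, the maximality of $x^*$ gives $P_0(\beta)\le P(x^*)$. Hence
$$\frac{c_T}{P_0(\beta)}\ge\frac{c_T}{P(x^*)}\ge\frac{\mathrm{sel}(T\mid\alpha)}{\kappa}.$$
Multiplying over the steps proves the claim.

(2) An unsettled $\alpha_j$ has an undecided term, and the selector picks the first one, $T_j$. Let $k_j$ be the number of true terms before it. Then $k_1\le\dots\le k_N<s$. All terms before $T_j$ are decided under $\alpha_j$, so $T_j$ is the $(k_j+1)$-st true term under $\beta_j$.

The guesser keeps a counter $k$, initially 0. At each step it adds $i\ge0$ with probability $2^{-i-1}$ and names the $(k+1)$-st true term. It is right at every step with probability $2^{-N-k_N}\ge2^{-N-s}$. ∎

**Lemma 3.** *Take $M$ tasks that are $(t,\kappa,B)$-traceable, and an integer $\ell\ge1$ with $2^\ell\ge MB$. Let $\Delta(\alpha)$ be the least depth of a decision tree on $\alpha$ such that every task has depth less than $\ell$ at every leaf. Then, for every integer $k\ge1$,*
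$$\Pr_{\alpha\sim\mathcal R_q}[\Delta(\alpha)\ge k]\le(100\kappa tq)^k .$$

*Proof.* We may assume $100\kappa tq<1$. Hard assignments exist for $\Delta$ as they do for a single task. All ties below are broken by a fixed rule.

*Encoding.* Suppose $\Delta(\alpha)\ge k$. We select variables in rounds, maintaining a restriction $\omega$ and a count $b$ with $\Delta(\omega)\ge k-b$. Initially $\omega=\alpha$ and $b=0$.

While $b<k$, some task has depth at least $\ell$ at $\omega$. Start a round for that task with $\alpha_1=\omega$. At step $j$:

- draw $T_j$ from $\mathrm{sel}(\cdot\mid\alpha_j)$;
- let $V_j\ne\emptyset$ be the set of its variables that are free in $\alpha_j$;
- obtain $\alpha_{j+1}$ by giving $V_j$ an assignment that is hard for this task, called the *inner values*.

End the round once it has selected at least $\ell$ variables. Until then the depth is positive, so the next step is defined. At the end of the round, extend $\omega$ by giving the round's variables an assignment that is hard for $\Delta$, called the *outer values*. Add their number to $b$.

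The process ends with $b\ge k$ distinct selected variables, at most $b$ terms and at most $b/\ell$ rounds. Let $\tau$ extend $\alpha$ by setting each selected variable so as to satisfy its term. Then
$$\Pr[\alpha]=\Pr[\tau]\Big(\frac{2q}{1-q}\Big)^b .$$

The *advice* records the task of each round. For each selected variable, it also records its position in its term, its inner and outer values, and a three-valued flag: continue, end of term, or end of round. For a given $b$ there are at most $(12t)^bM^{b/\ell}$ advice strings.

*Decoding.* Given $\tau$ and the advice, start with $\beta=\tau$. In each round, run a fresh guesser for the recorded task. At each step, show it $\beta$, use the recorded positions to locate variables in the term it names, and overwrite them in $\beta$ with the inner values. At the end of the round, overwrite the round's variables with the outer values. Finally, free all located variables, and output the resulting restriction together with the named terms.

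If all earlier guesses were right, then at step $j$ the current $\beta$ extends $\alpha_j$ and makes $T_j$ true. Let $\mathbf T$ be the encoder's sequence of terms. By Definition 5, the decoder outputs $(\alpha,\mathbf T)$ with probability at least
$$B^{-b/\ell}\kappa^{-b}\Pr[\mathbf T\mid\alpha].$$

*Counting.* For fixed $\tau$ and advice, the decoder's output probabilities sum to at most 1. Summing $\Pr[\alpha]\Pr[\mathbf T\mid\alpha]$ over all runs of the encoder therefore gives
$$\Pr[\Delta\ge k]\le\sum_{b\ge k}\Big(\frac{2q}{1-q}\cdot12t\kappa\,(MB)^{1/\ell}\Big)^b\le\sum_{b\ge k}(49\kappa tq)^b\le(100\kappa tq)^k.\qquad∎$$

**Proof of Theorem 1.** Apply Lemma 3 to the task of Lemma 2(1), with $M=B=\ell=1$. ∎

**Definition 6.** *[Sum and list circuits] Both kinds have input nodes as in Definition 1 and $S$ gates in $L$ layers. The last layer is one gate with values $\pm1$.*

- *A sum circuit is a network in which neuron $v$ may take any value $\phi_v(\gamma P_v-\gamma'Q_v)$ with $\gamma,\gamma'\in[1-\rho,1]$, where*
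$$P_v=\sum_{e=(u,v)}(w_eh_u)_+,\qquad Q_v=\sum_{e=(u,v)}(-w_eh_u)_+ .$$
*For it we set $\kappa=2/\rho$, $m=1$ and $s=s_0=0$.*
- *In a list circuit, each gate has two lists of conditions, possibly empty or infinite. Each condition depends on at most $m$ earlier nodes. The gate's value is a fixed function of the positions of the first $s$ true conditions in each list, with $s_0$ in place of $s$ at the output. For it we set $\kappa=2$.*

*An evaluation is an output function obtained by making allowed choices separately for each $x$. A list circuit has exactly one evaluation.*

**Lemma 4.** *In either kind of circuit, some convex combination of evaluations is $(K,\varepsilon)$-concentrated, where*
$$K=(C\kappa m)^L(s+\log2S)^{L-1}\big(s_0+\log(1/\varepsilon)\big).$$

*Proof. One gate.* Suppose that, on some subcube, the values of all earlier nodes are given by decision trees of depth $t$.

For a sum gate, expanding over leaves writes $P_v$ and $Q_v$ as positive combinations of terms of width $t$. On a subcube settling both sums, the constant $\phi_v(\min P_v-\min Q_v)$ is an allowed value at every point.

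For a list gate, each condition is computed by a tree of depth $mt$. Replace it by its accepting paths, which are disjoint terms. The first $s$ true terms then determine the first $s$ true conditions.

In both cases, Lemma 2 gives two $(mt,\kappa,2^s)$-traceable tasks, with $s_0$ in place of $s$ at the output. If both have depth less than $\ell$, the gate has allowed values given by a tree of depth at most $2(\ell-1)$.

*All layers.* Put $\ell=s+\lceil\log2S\rceil$. Let $t_1=1$, let $t_j=2\ell$ for $j\ge2$, and let $q_j=1/(400\kappa mt_j)$. Fix an integer $k\ge1$ and apply $\mathcal R_{q_1},\dots,\mathcal R_{q_L}$ in succession. After stage $j<L$ we maintain a common tree of depth at most $(2^j-1)k$. At each of its leaves, all nodes up to layer $j$ have allowed values given by trees of depth at most $2\ell$.

At stage $j$, put $k_j=2^{j-1}k$. The current common tree has at most $2^{k_j}$ leaves. At each leaf, apply Lemma 3 with threshold $k_j$ to the at most $2S$ tasks of layer $j$, on the variables free at that leaf. At the last stage there are only two tasks, and we use $s_0+1$ in place of $\ell$.

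The probability of failure at some leaf is at most $2^{k_j}4^{-k_j}=2^{-k_j}$. If there is no failure, restrict the common tree and append the new trees to its surviving leaves.

The composed restriction has law $\mathcal R_q$, where
$$q=(400\kappa m)^{-L}(2\ell)^{-(L-1)}.$$
Call it *good* if some evaluation is computed on it by a tree of depth at most $D=2^Lk+2s_0$. We have shown that it is good except with probability $\sum_j2^{-k_j}\le2^{1-k}$.

*Fourier tail.* For each set $J$ of free variables, define an evaluation $G_J$ separately on the subcubes with free set $J$. Use a tree of depth at most $D$ on the good subcubes and any evaluation on the others. Write $G_J=G_J'+G_J''$, with the two parts supported on the good and the other subcubes. Let $G=\mathbb E_JG_J$, where $J$ contains each index independently with probability $q$.

By convexity, $\|\mathbb E_JG_J''\|_2^2\le2^{1-k}$. Moreover, $\widehat{G_J'}(I)=0$ when $|I\cap J|>D$. For $|I|\ge8D/q$, Cauchy–Schwarz and the Chernoff bound give
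$$\big(\mathbb E_J\widehat{G_J'}(I)\big)^2\le\Pr\big[|I\cap J|\le D\big]\;\mathbb E_J\widehat{G_J'}(I)^2\le e^{-D}\,\mathbb E_J\widehat{G_J'}(I)^2 .$$
By Parseval's identity,
$$\|G^{\ge8D/q}\|_2\le e^{-D/2}+2^{(1-k)/2}\le3\cdot2^{-k/2}.$$
Taking $k=\lceil2\log(3/\varepsilon)\rceil$ completes the proof. ∎

**Proof of Theorem 2.** View the network as a sum circuit. Fix $x$ and any allowed choices, with resulting values $h_u$. For $e=(u,v)$, multiply $w_e$ by the factor $\gamma$ chosen at $v$ if $w_eh_u>0$, and by $\gamma'$ otherwise.

By induction on layers, the network with these weights has exactly the values $h_u$ on $x$. The change satisfies $|\delta_e|\le\rho|w_e|$, so $\|\delta\|_p\le\rho\|w\|_p$. Every evaluation therefore equals $f(x,w)$ at every certified $x$, and so does every convex combination of evaluations. Apply Lemma 4. ∎

**Proof of Corollary 1.** If the certified accuracy is $a$, then $\mathbb E[FG]\ge2a-1$.

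For parity, use (1) with $K=n$ and $\varepsilon=2^{-n/\lambda}$. If this $\varepsilon$ exceeds $1/2$, the claimed bound is trivial.

For a pairwise independent rule, $\mathbb E\hat F(I)^2=2^{-n}$ for every $I$. Hoeffding's inequality gives $\mathbb E\|F^{<n/4}\|_2^2\le e^{-n/8}$. By Markov's inequality, $\|F^{<n/4}\|_2\le e^{-n/32}$ except with probability $e^{-n/16}$. Now argue as for parity, with $K=n/4$ and $\varepsilon=2^{-n/(4\lambda)}$. ∎

**Proof of Theorem 3.** An $\mathsf{AC}^0$ circuit can be made layered and alternating at polynomial cost, so Theorem 6(1), proved below, gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, the proof of Theorem 2 shows that it suffices to compute some evaluation of the sum circuit. We show by induction on layers that each node can be given values in a fixed set of polynomial size, with the indicator of each value computed in $\mathsf{AC}^0$.

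The summands of $P_v$ range over a fixed set of polynomial size, so the largest summand $a$ can be identified in $\mathsf{AC}^0$. If $a=0$, then $P_v=0$. Otherwise round every summand down to a multiple of $\rho a/(2d)$. This loses at most $\rho P_v/2$ in total.

Write the multiples in unary, using polynomially many bits, and pad to length at least $n$. Lemma 1, followed by a fixed rescaling, gives an estimate in $[(1-\rho)P_v,P_v]$ with polynomially many possible values. Treat $Q_v$ in the same way, and apply $\phi_v$ by table lookup. Since $L$ is constant, the resulting circuit has constant depth and polynomial size. ∎

**Proof of Theorem 4.** Each factor in (3) lies in $[2^{-\rho},2^\rho]\subseteq[1-\rho,1+\rho]$. This proves the norm bound.

An unconditioned Gamma variable of shape $s_v$ leaves $[s_v/2,2s_v]$ with probability at most $2e^{-s_v/6}$. These probabilities sum to at most $\varepsilon/4$. Removing the conditioning thus changes the mean output by at most $\varepsilon/2$ at every $x$. We work with unconditioned variables from now on.

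We build a random list circuit layer by layer. Suppose that the lower gates are fixed, and consider a neuron $v$ with $N$ incoming edges. Put $a_e(x)=(w_e)_+h_u(x)\ge0$ and $P(x)=\sum_ea_e(x)$. Choose $\bar a>0$ bounding all $a_e$ on the cube.

Take a Poisson process of rate $(N\bar a)^m$. Attach to each arrival $m$ independent pairs $(e,U)$, where $e$ is a uniform incoming edge and $U$ is uniform in $[0,\bar a]$. The arrival's condition is that $U<a_e(x)$ for all $m$ pairs. It depends on at most $m$ earlier nodes. List the conditions in order of arrival.

Let $Z(x)$ be the time of the $s_v$-th true condition, and put
$$\hat P(x)=(s_v/Z(x))^{1/m},$$
with $\hat P(x)=0$ if there is no such condition. Define $\hat Q$ from the negative weights using an independent list. The gate's value is $\phi_v(\hat P-\hat Q)$.

Fix $x$. By Poisson thinning, the true conditions arrive at rate $P(x)^m$. If $P(x)>0$, then $Z(x)P(x)^m$ has the Gamma distribution of shape $s_v$. So, given the lower layers, $\hat P(x)$ has exactly the law of $\gamma_v^+P(x)$. This also holds when $P(x)=0$, and the same applies to $\hat Q$.

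By induction, for each fixed $x$ the gate values have the same joint law as the activations of the attacked network. The mean output of that network is therefore an average of list circuits. Apply Lemma 4 with $\varepsilon/2$ to each of them and average. The accuracy bound follows from (1). ∎

**Proof of Theorem 5.** Put $m=\lceil(2A/r)\ln(64S/\varepsilon)\rceil$. For independent standard exponential variables $E_v$, let
$$\zeta_v=-\frac{2A}m\ln E_v .$$
The attack adds $\zeta_v$ to every weight entering $v$, conditioned on $|\zeta_v|\le r$ for all $v$. Since $\Pr[|\ln E_v|>a]\le2e^{-a}$, the conditioning excludes probability at most $\varepsilon/32$.

Values of $\xi$ with $\|w+\xi\|_\infty>A$ contribute at most $\varepsilon/2$ to the mean output at each $x$. It therefore suffices to prove $(K,\varepsilon/2)$-concentration of $\mathbb E_\delta f(\cdot,w'+\delta)$ for each fixed $w'$ with $\|w'\|_\infty\le A$. We first use unconditioned $\zeta_v$.

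*Path expansion.* In the attacked network, define
$$H_v=\sum_{e=(u,v)}h_u,\qquad\mu_v=\sum_{e=(u,v)}\frac{w'_e+A}{2A}\,\frac{h_u}{H_v},\qquad y_v=A(2\mu_v-1)+\zeta_v .$$
The constant input ensures $H_v\ge1$, and $\mu_v\in[0,1]$. The preactivation of $v$ is $H_vy_v$. Thus hidden neurons have $h_v=H_v(y_v)_+$, and the output is determined by the sign of its $y_v$.

Expanding recursively gives $H_v=\sum_\pi a_\pi$, summed over paths from input nodes to $v$. Here $a_\pi$ is the input value times the product of $(y_u)_+$ over the interior neurons of $\pi$. Paths whose last edge is $(u,v)$ contribute $h_u$ in total. We simulate each $y_v$ by two layers of list gates, with $s=s_0=1$.

*Coin gates.* Given the lower gates, let $\bar a$ bound all $a_\pi$ on the cube. A coin gate has an infinite list of independent triples $(\pi,U,c)$. The path $\pi$ is uniform, $U$ is uniform in $[0,\bar a]$, and $c$ is a Bernoulli bit of mean $(w'_e+A)/(2A)$, where $e$ is the last edge of $\pi$.

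The gate returns $c$ from the first triple with $U<a_\pi(x)$, or 0 if there is none. Each condition reads at most $L$ earlier nodes. For fixed $x$, independent coin gates return independent Bernoulli$(\mu_v)$ bits.

*The gate for $y_v$.* Take a Poisson process of rate 1. Attach to each arrival a block of fresh coin gates, whose number is Poisson with mean $m$. The arrival's condition is that all its coins equal 1.

For fixed $x$, true conditions arrive at rate $e^{-m(1-\mu_v)}$. If $Z$ is the first such time, then $1-(\ln Z)/m$ has the law of $\mu_v-(\ln E_v)/m$. Hence $A(1-2(\ln Z)/m)$ has exactly the conditional law of $y_v$.

Keep only the first $\lceil e^{2m}\rceil$ blocks, discard those with more than $6m$ coins, and return 0 if no remaining condition is true. For fixed $x$, this changes the value with probability at most
$$e^{-e^m}+2e^{2m}e^{(e-7)m}\le2e^{-m}.$$
Over all neurons, the total is at most $\varepsilon/32$.

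*Conclusion.* Conditioning and truncation together change the mean output by at most $\varepsilon/8$ at every $x$. Each resulting list circuit has depth $2L$ and $2^{O(m)}$ gates, and its conditions read at most $L+6m$ nodes. Lemma 4 with error $\varepsilon/4$ gives a cutoff of at most $(C(L+m))^{4L}$. Averaging over the circuits proves the claim. ∎

**Proof of Theorem 6.** (1) By De Morgan's laws, the circuit or its negation is a circuit of NOR gates over literals, with the same graph. Implement NOR by the neuron $(1-2\sum_uh_u)_+$, so that $\|w\|_\infty=2$.

Allow each weight to change by $1/4$. Inductively, false nodes have value 0 and true nodes have values in $[3/4,5/4]$. Indeed, if all inputs of a gate are false, its preactivation is the perturbed bias. If one is true, the preactivation is at most $\frac54-\frac74\cdot\frac34<0$. Negate the output weights if necessary.

(2) Put $k=\lfloor1/(4\rho)\rfloor\ge2$. Use a complete $k$-ary tree of depth $L$, with unit weights and zero biases. Each neuron returns the parity of the integer nearest to its preactivation, coded as 0 or 1 in hidden layers and as $\pm1$ at the output. By induction on layers, an attack changes each preactivation by at most $(k+1)\rho\le3/8$, so it changes no activation. ∎

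### A.2. Limitations

The bounds concern networks without shared weights and triggers that are uniform on a cube. They become trivial when the depth is of order $\log n/\log\log S$. They do not obstruct the memorization of a short trigger list, which Theorem 6(1) achieves with constant radius. The attacks stay within the norm budget, but we make no claim about their effect on the model's main task.

The matching constructions are for $p=\infty$. Each exponent in (2) is optimal separately, but we do not know whether the product is tight when $1/\rho$ and $\log S$ are comparable. Theorem 6(2) uses a non-ReLU activation, so the optimal exponent of $1/\rho$ for ReLU networks remains open. The exponent $4L$ in Theorem 5 is not optimized.
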